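\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb R}
\newcommand{\Bh}{B_{\mathrm{hyb}}}

\title{A short proof of the two-level condition number bound\\
for the method of reflections\\
for Laplace and Stokes problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of Park's condition number bound for the hybrid two-level method of reflections in bounded perforated Lipschitz domains in $\R^3$. Assume that the holes lie in balls that stay disjoint and inside the domain when enlarged by a factor $1+\beta$, where $0<\beta\le1$. Then the condition number is at most $C\beta^{-2}$ for the Laplace problem and $C\beta^{-6}$ for the Stokes problem, with an absolute constant $C$. The proof rests on one radial average, which gives an explicit divergence-free cutoff and is bounded on a thin shell by the Cauchy--Schwarz inequality. It replaces both the $H^2$ vector potential and the boundary layer estimate of the original argument. The spectral bounds then follow by comparing extensions of least energy.
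\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
We give a simpler proof of the main theorem of Park~\cite[Theorem~5.4]{Park:2026}, which bounds the spectrum of a two-level method of reflections for the Laplace and Stokes equations in three dimensions.

In a domain with many holes, the method of reflections builds the solution from problems with a single hole. Its description by orthogonal projections is the basis of the convergence results in~\cite{Hofer:2021,HV:2018,LLS:2021}. Convergence can become slow when holes are added, and coarse corrections were proposed and tested as a remedy in~\cite{CGHS:2019}. Park~\cite{Park:2026} constructed a symmetric hybrid preconditioner from constant boundary modes and proved that it is scalable. More precisely, let the holes lie in balls that stay disjoint and inside the domain when enlarged by a factor $1+\beta$, where $0<\beta\le1$. Then the spectrum of the preconditioned operator lies in $[C^{-1}\beta^{\nu},C\beta^{-\nu}]$, where $\nu=1$ for the Laplace problem and $\nu=3$ for the Stokes problem.

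We prove this theorem with the same hypotheses and the same exponents. The analytic difficulty is to cut off a function $v$ across a shell of relative width $\beta$, keeping it divergence-free in the Stokes case, at an energy cost of order $\beta^{-\nu}$. Our observation is that the radial average
\[
w(x)=\int_0^1 t\,v(tx)\,dt
\]
from the classical Poincar\'e lemma does all of this work. The Cauchy--Schwarz inequality along rays bounds $w$ and $\nabla w$ on every sphere in the shell. The identity $v=2w+(x\cdot\nabla)w$ passes this bound on to $v$. If $\dv v=0$, the same identity says that $w\times x$ is a vector potential of $v$. Thus we need no regularity theorem for vector potentials, no partition of the shell, and no trace or interpolation estimate on it.

The rest of the proof is carried out on boundary residuals. The two norms to be compared are minima of the energy over extensions, so each spectral bound is proved by exhibiting a competitor. The only estimates that we quote are the Poincar\'e inequality on a ball and Hardy's inequality.

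Section~\ref{Sec:Reflections} sets up the problems and discusses the closest earlier arguments. The cutoff is constructed in Section~\ref{Sec:Geometry}, and the theorem is proved in Section~\ref{Sec:TwoLevel}. Section~\ref{Sec:Galerkin} covers Galerkin discretizations, and Section~\ref{Sec:Conclusion} contains closing comments.

\subsection{Notation}
We keep the notation of~\cite{Park:2026}. All Hilbert spaces are real and are identified with their biduals. A star marks dual spaces and adjoints, and $\langle\cdot,\cdot\rangle$ is the duality pairing. A bounded operator $M\colon X\to X^*$ is SPD if it is symmetric and coercive, and then $\|x\|_M^2=\langle Mx,x\rangle$. We write $\sigma(T)$ for the spectrum of $T$, and $\kappa(T)=\sup\sigma(T)/\inf\sigma(T)$ when this spectrum is positive. The relation $x\lesssim y$ means $x\le Cy$ with an absolute constant $C$. In particular, $C$ does not depend on $\beta$, on the domain, or on the number, sizes, and shapes of the holes.

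\section{The method of reflections}
\label{Sec:Reflections}
This section introduces the operators that appear in the theorem and expresses their norms as least energies.

\subsection{Model problems}
Let $\Omega$ and $O_1,\ldots,O_N$ be bounded connected Lipschitz domains in $\R^3$. The closures $\overline O_i$ are pairwise disjoint subsets of $\Omega$, and $\Omega_{\mathrm p}=\Omega\setminus\bigcup_i\overline O_i$ is connected. Write $\Gamma_i=\partial O_i$, with unit normal $n_i$. We seek $u$ with $u=0$ on $\partial\Omega$ and $u=g_i$ on each $\Gamma_i$, solving in $\Omega_{\mathrm p}$ either the Laplace equation $\Delta u=0$ or the Stokes equations $-\Delta u+\nabla p=0$, $\dv u=0$. The spaces for the solution and the data, and the exponent $\nu$, are
\[
\begin{array}{llll}
\text{Laplace:}& V=H_0^1(\Omega),& W_i=H^{1/2}(\Gamma_i),&\nu=1,\\[3pt]
\text{Stokes:}& V=\{v\in H_0^1(\Omega)^3:\dv v=0\},& W_i=\{h\in H^{1/2}(\Gamma_i)^3:\int_{\Gamma_i}h\cdot n_i\,ds=0\},&\nu=3.
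\end{array}
\]
Functions in $V$ are extended by zero to $\R^3$. The SPD operator $A\colon V\to V^*$ is given by $\|v\|_A^2=\int_\Omega|\nabla v|^2\,dx$. Let $\gamma_i\colon V\to W_i$ be the trace on $\Gamma_i$, and put $W=\prod_iW_i$ and $\gamma=(\gamma_1,\ldots,\gamma_N)$. Note that $\gamma_iv$ is determined by $v|_{O_i}$.

The map $\gamma\colon V\to W$ is onto. Indeed, on a bounded connected Lipschitz domain, every $H^{1/2}$ boundary datum is the trace of an $H^1$ function, and every vector-valued datum with zero total flux is the trace of a divergence-free $H^1$ field~\cite[Chapter~I, Theorem~1.5 and Lemma~2.2]{GR:1986}. One applies this in $\Omega_{\mathrm p}$ and in each $O_i$ and joins the pieces. This fact serves only to define the method, and no constant from it enters our estimates.

\subsection{Extensions of least energy}
Define
\[
S=\gamma A^{-1}\gamma^*\colon W^*\to W,
\qquad S_{ii}=\gamma_iA^{-1}\gamma_i^*,
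\qquad D=\operatorname{diag}(S_{11},\ldots,S_{NN}).
\]
The following description of their inverses is standard.

\begin{proposition}
\label{Prop:energy}
The operators $S$ and $D$ are SPD, and every $r\in W$ satisfies
\begin{equation}
\label{least_energy}
\|r\|_{S^{-1}}^2=\min_{v\in V,\ \gamma v=r}\|v\|_A^2,
\qquad
\|r\|_{D^{-1}}^2=\sum_{i=1}^N\ \min_{v\in V,\ \gamma_iv=r_i}\|v\|_A^2.
\end{equation}
\end{proposition}
\begin{proof}
Since $\gamma$ is onto, $\gamma^*$ is bounded below, so $S$ is SPD. The function $u=A^{-1}\gamma^*S^{-1}r$ has trace $r$, and $\langle Au,v\rangle=\|r\|_{S^{-1}}^2$ whenever $\gamma v=r$. Hence $\|r\|_{S^{-1}}^2=\|u\|_A^2\le\|u\|_A\|v\|_A$ for all such $v$, which gives the first formula. The same argument for each $\gamma_i$ gives the assertions on $D$.
\end{proof}

For $r=g$, the first minimizer in~\eqref{least_energy} solves the model problem. It equals $A^{-1}\gamma^*\lambda$ with $S\lambda=g$, and this is the equation to be preconditioned. The $N$ minimizers in the second formula are the reflections of $r$ at the individual holes. Their sum is $A^{-1}\gamma^*D^{-1}r$, so $D^{-1}$ represents one step of parallel reflections.

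\subsection{Relevant existing results}
The proof in~\cite{Park:2026} localizes functions to a ball around each hole (Lemma~4.4 there). For the Stokes problem, it uses the $H^2$ vector potential of Costabel and McIntosh~\cite[Proposition~4.1]{CM:2010}, whose bound comes from the theory of pseudodifferential operators. The derivatives of the cutoff are handled by a boundary layer estimate (Lemma~4.3), proved with a shape-regular partition of the shell and the Friedrichs, trace, and interpolation inequalities. Duality arguments and a decomposition of $W^*$ (Lemmas~4.5, 5.2, and~5.3) then lead to the theorem. Our Lemma~\ref{Lem:localization} gives the same estimate as Lemma~4.4 there, with a different construction and proof. The estimate in our Lemma~\ref{Lem:balanced} occurs in dual variables within the proof of Theorem~5.4 there. No result of~\cite{Park:2026} is assumed below.

Several of our ingredients are known. The potential $w\times x$ is the classical Poincar\'e map; see~\cite[equation~(1.4)]{CM:2010}. Taking the curl of a truncated potential is a common way to localize a divergence-free field, used for example in~\cite{KLN:2009,Park:2026}. H\"ofer~\cite[Lemma~3.4 in the arXiv version]{Hofer:2021} compares a sum of disjointly supported extensions with the field of least energy. He treats rigid spheres, uses the extensions of~\cite{NS:2020}, and does not track the dependence on the separation. We follow his comparison in the first half of Lemma~\ref{Lem:balanced}. The reduction of a hybrid preconditioner to residuals that annihilate the coarse space goes back to Mandel~\cite{Mandel:1993}.

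\section{Geometric assumption and localization}
\label{Sec:Geometry}
This section contains the only step in which the two models are treated differently. The geometric hypothesis is that of~\cite[Assumption~4.1]{Park:2026}.

\begin{assumption}
\label{Ass:separation}
For some $0<\beta\le1$, each hole $O_i$ lies in a ball $B(x_i,a_i)$, and the enlarged balls $U_i=B(x_i,(1+\beta)a_i)$ are pairwise disjoint subsets of $\Omega$.
\end{assumption}

We recall the Poincar\'e inequality on a ball and Hardy's inequality $\int_{\R^3}|v|^2|x-x_i|^{-2}\,dx\le4\int_{\R^3}|\nabla v|^2\,dx$; see~\cite[Chapter~II]{Galdi:2011}. Since $U_i$ has radius at most $2a_i$, they give
\begin{equation}
\label{poincare_hardy}
\|v-\bar v_i\|_{L^2(U_i)}\lesssim a_i|v|_{H^1(U_i)},
\qquad
\|v\|_{L^2(U_i)}\le4a_i\|v\|_A,
\qquad v\in V,
\end{equation}
where $\bar v_i$ is the mean of $v$ over $U_i$.

Call $v$ \emph{admissible} if $v\in H^1_{\mathrm{loc}}(\R^3)$ in the Laplace case, and if $v\in H^1_{\mathrm{loc}}(\R^3)^3$ and $\dv v=0$ in the Stokes case. An element of $V$ minus a constant is admissible.

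\begin{lemma}
\label{Lem:localization}
Under Assumption~\ref{Ass:separation}, for each $i$ and each admissible $v$ there is a function $\mathcal R_iv\in V$ that coincides with $v$ in $B(x_i,a_i)$, is zero outside $U_i$, and obeys
\begin{equation}
\label{localization}
\|\mathcal R_iv\|_A^2\lesssim\beta^{-\nu}\bigl(|v|_{H^1(U_i)}^2+a_i^{-2}\|v\|_{L^2(U_i)}^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The estimate is invariant under translation and dilation, so we take $x_i=0$ and $a_i=1$. Write $U=U_i$ and $\Sigma=\{1<|x|<1+\beta\}$. Our construction is linear in $v$, and mollification preserves admissibility, so we may assume that $v$ is smooth. Set
\[
w(x)=\int_0^1t\,v(tx)\,dt,
\qquad\text{so that}\qquad
\nabla w(x)=\int_0^1t^2(\nabla v)(tx)\,dt.
\]
Integrating $\frac{d}{dt}\bigl(t^2v(tx)\bigr)$ over $[0,1]$ yields
\begin{equation}
\label{radial_identity}
v=2w+(x\cdot\nabla)w.
\end{equation}
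Let $e=|v|^2+|\nabla v|^2$. For $|\theta|=1$ and $1<\rho<1+\beta$, the Cauchy--Schwarz inequality gives
\[
\rho^2\bigl(|w|^2+|\nabla w|^2\bigr)(\rho\theta)
\le\rho^2\int_0^1t^2e(t\rho\theta)\,dt
=\frac1\rho\int_0^\rho s^2e(s\theta)\,ds
\le\int_0^{1+\beta}s^2e(s\theta)\,ds.
\]
Integrating in $\theta$ and $\rho$, we obtain
\begin{equation}
\label{shell}
\|w\|_{H^1(\Sigma)}^2\le\beta\|v\|_{H^1(U)}^2.
\end{equation}

Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, $\chi=1$ in $B(0,1)$, and $|\nabla^k\chi|\lesssim\beta^{-k}$ for $k=1,2$. Define
\begin{equation}
\label{cutoff}
\mathcal R_iv=\begin{cases}
\chi v&\text{(Laplace)},\\
\chi v+\nabla\chi\times(w\times x)&\text{(Stokes)}.
\end{cases}
\end{equation}
This function is supported in $U$ and equals $v$ in $B(0,1)$. In the Stokes case $\dv w=0$, so~\eqref{radial_identity} gives
\[
\curl(w\times x)=w\dv x-x\dv w+(x\cdot\nabla)w-(w\cdot\nabla)x=2w+(x\cdot\nabla)w=v.
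\]
Hence $\mathcal R_iv=\curl(\chi\,w\times x)$ is divergence-free, and $\mathcal R_iv\in V$ for both models.

In $\Sigma$ we have $|x|\le2$, and so $|v|\le2(|w|+|\nabla w|)$ by~\eqref{radial_identity}. The gradient of~\eqref{cutoff} involves at most one derivative of $\chi$ in the Laplace case and at most two in the Stokes case. Their squares are $\lesssim\beta^{-\nu-1}$, and they vanish outside $\Sigma$. Therefore
\[
|\nabla\mathcal R_iv|^2\lesssim|\nabla v|^2+\beta^{-\nu-1}\,\mathbf 1_\Sigma\,\bigl(|w|^2+|\nabla w|^2\bigr)
\qquad\text{in }U.
\]
Integrating over $U$ and using~\eqref{shell} proves~\eqref{localization}.
\end{proof}

\begin{remark}
The potential $w\times x$ need not belong to $H^2$ when $v\in H^1$. This does no harm, because it is differentiated in~\eqref{cutoff} only through its curl, which is $v$. Averaging along rays gains regularity in the radial direction alone, and that is the direction in which the shell is thin.
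\end{remark}

\section{Two-level method}
\label{Sec:TwoLevel}
We now compare the two minima in~\eqref{least_energy} and deduce the theorem.

\subsection{Coarse space}
Let $W_0\subset W$ consist of the traces that are constant on each $\Gamma_i$, with vector constants in the Stokes case. The coarse injection and the coarse correction of~\cite{Park:2026} are
\begin{equation}
\label{coarse}
\Pi_0=D^{-1}|_{W_0}\colon W_0\to W^*,
\qquad
B_0=\Pi_0(\Pi_0^*S\Pi_0)^{-1}\Pi_0^*.
\end{equation}
The condition $\Pi_0^*r=0$ says that $r\in W$ is orthogonal to $W_0$ in the $D^{-1}$-inner product.

\begin{lemma}
\label{Lem:balanced}
Under Assumption~\ref{Ass:separation}, every $r\in W$ with $\Pi_0^*r=0$ satisfies
\[
\beta^{\nu}\|r\|_{S^{-1}}^2\lesssim\|r\|_{D^{-1}}^2\lesssim\beta^{-\nu}\|r\|_{S^{-1}}^2.
\]
\end{lemma}
\begin{proof}
Let $u_1,\ldots,u_N$ be the minimizers in the second formula of~\eqref{least_energy}. The functions $\mathcal R_iu_i$ vanish outside the disjoint balls $U_i$, and their sum has trace $r$. By~\eqref{least_energy}, \eqref{localization}, and the second inequality in~\eqref{poincare_hardy},
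\[
\|r\|_{S^{-1}}^2
\le\sum_{i=1}^N\|\mathcal R_iu_i\|_A^2
\lesssim\beta^{-\nu}\sum_{i=1}^N\|u_i\|_A^2
=\beta^{-\nu}\|r\|_{D^{-1}}^2.
\]

Next let $u$ be the minimizer in the first formula of~\eqref{least_energy}, and let $\xi\in W_0$ have as components the means $\bar u_i$ of $u$ over $U_i$. Then $\mathcal R_i(u-\bar u_i)$ has trace $r_i-\xi_i$ on $\Gamma_i$. By the orthogonality of $r$ and $\xi$, \eqref{least_energy}, \eqref{localization}, and the first inequality in~\eqref{poincare_hardy},
\[
\|r\|_{D^{-1}}^2
\le\|r-\xi\|_{D^{-1}}^2
\le\sum_{i=1}^N\|\mathcal R_i(u-\bar u_i)\|_A^2
\lesssim\beta^{-\nu}\sum_{i=1}^N|u|_{H^1(U_i)}^2
\le\beta^{-\nu}\|r\|_{S^{-1}}^2.
\qedhere
\]
\end{proof}

\subsection{Hybrid preconditioner}
The hybrid preconditioner places one step of parallel reflections between two coarse corrections:
\begin{equation}
\label{hybrid}
\Bh=B_0+(I-B_0S)D^{-1}(I-SB_0).
\end{equation}

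\begin{theorem}[{Park~\cite[Theorem~5.4]{Park:2026}}]
\label{Thm:hybrid}
Under Assumption~\ref{Ass:separation}, the operator $\Bh$ is SPD, and
\[
\beta^{\nu}\lesssim\inf\sigma(\Bh S),
\qquad
\sup\sigma(\Bh S)\lesssim\beta^{-\nu},
\qquad
\kappa(\Bh S)\lesssim\beta^{-2\nu},
\]
with $\nu=1$ for the Laplace problem and $\nu=3$ for the Stokes problem.
\end{theorem}
\begin{proof}
By~\eqref{coarse}, $B_0$ is symmetric and nonnegative, $B_0SB_0=B_0$, and $\Pi_0^*SB_0=\Pi_0^*$. In particular, $\Bh$ is symmetric. Given $\mu\in W^*$, put $g=S\mu$ and $r=g-SB_0g$. Then $\Pi_0^*r=0$, and expanding gives
\[
\langle\Bh g,g\rangle=\langle B_0g,g\rangle+\|r\|_{D^{-1}}^2,
\qquad
\|\mu\|_S^2=\langle B_0g,g\rangle+\|r\|_{S^{-1}}^2.
\]
Since $\beta\le1$, Lemma~\ref{Lem:balanced} yields
\[
\beta^{\nu}\|\mu\|_S^2\lesssim\langle\Bh S\mu,S\mu\rangle\lesssim\beta^{-\nu}\|\mu\|_S^2.
\]
As $S$ is an isomorphism, $\Bh$ is coercive. The last display also bounds the Rayleigh quotient of $\Bh S$, which is self-adjoint in the $S$-inner product, and hence bounds its spectrum.
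\end{proof}

\section{Galerkin discretization}
\label{Sec:Galerkin}
The same proof gives the discrete bound of~\cite[Section~6.1]{Park:2026}. Choose finite-dimensional subspaces $W_{i,h}^*\subset W_i^*$. Let $J_i\colon W_i\to W_{i,h}$ be the adjoint of the inclusion, and put $J=\operatorname{diag}(J_1,\ldots,J_N)$. The Galerkin operators are $S_h=JSJ^*$ and $D_h=JDJ^*$. If $J$ is injective on $W_0$, set $\Pi_{0,h}=D_h^{-1}J|_{W_0}$ and form $B_{\mathrm{hyb},h}$ from $S_h$, $D_h$, and $\Pi_{0,h}$ as in~\eqref{coarse} and~\eqref{hybrid}.

\begin{corollary}
If Assumption~\ref{Ass:separation} holds and $J$ is injective on $W_0$, then the conclusions of Theorem~\ref{Thm:hybrid} hold for $B_{\mathrm{hyb},h}$ and $S_h$, with the same constants.
\end{corollary}
\begin{proof}
We have $S_h=(J\gamma)A^{-1}(J\gamma)^*$. The bounded linear map $J\gamma$ is onto, and its $i$th component at $v$ depends only on $v|_{O_i}$. No other property of $\gamma$ was used above. The proofs of Proposition~\ref{Prop:energy}, Lemma~\ref{Lem:balanced}, and Theorem~\ref{Thm:hybrid} therefore apply with $J\gamma$ in place of $\gamma$ and $J\xi$ in place of $\xi$.
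\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
Under the separation assumption of~\cite{Park:2026}, the two-level bound follows from the explicit cutoff~\eqref{cutoff} and two comparisons of energies. Hardy's inequality gives the lower spectral bound, and the Poincar\'e inequality gives the upper one. The exponent $\nu$ arises from a simple count: the squared derivatives of the cutoff cost $\beta^{-2}$ or $\beta^{-4}$, and the thinness of the shell returns one factor $\beta$. We have not examined whether the resulting order $\beta^{-2\nu}$ of the condition number is optimal.

\end{document}
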